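\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathbb{E}_{\rho}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\Fhat}{\widehat{F}^{\varepsilon}}
\newcommand{\Ftilde}{\widetilde{F}^{\varepsilon}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for adaptive sampling in risk-averse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Pieraccini and Vanzan proved that an alternating adaptive sampling algorithm for the smoothed Conditional Value-at-Risk (CVaR) converges linearly in expectation. They study the Hessian of a reduced functional and then invoke a separate theorem on stochastic projected gradient methods. We give a short, self-contained proof of their result. One first-order identity, in which the quantile variable cancels, replaces the Hessian analysis. The sampling error is then absorbed into the classical estimate for an exact projected step by one application of Young's inequality. The proof covers the full range of step sizes, needs neither of the two assumptions on the quantile, and gives mean-square convergence at an explicit rate.
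\end{abstract}
\end{frontmatter}

\section{Introduction}
This note concerns the risk-averse problem
\begin{equation}\label{eq:model}
\min_{z\in\C}\ \text{CVaR}_\beta\left[f(z,\xib)\right],\qquad 0<\beta<1.
\end{equation}
The admissible set $\C$ is closed and convex in a real Hilbert space $(\mathcal Z,(\cdot,\cdot))$ and, to exclude a trivial case, has at least two points. The random vector $\xib$ has density $\rho$, and $\nabla$ always acts on the variable $z$.

A natural method for \eqref{eq:model} alternates between estimating the $\beta$ quantile of $f(z,\cdot)$ from a sample and taking a projected gradient step in $z$. The sample grows so as to keep the gradient error proportional to the length of the step. Pieraccini and Vanzan \cite{PV} combined this method with importance sampling, and showed that for strongly convex $f$ it converges linearly in expectation on a smoothed version of \eqref{eq:model} \cite[Theorem 3]{PV}.\footnote{All references to statements and formulas of \cite{PV} are to the arXiv version of February 2025.}

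Their proof has two layers. In the first, the smoothed quantile is assumed to be unique and differentiable in $z$, and is eliminated. The gradient of the resulting reduced functional is shown to be Lipschitz continuous, and its Hessian is computed as a Schur complement and bounded from below. The second layer is a theorem of Beiser, Keith, Urbainczyk and Wohlmuth \cite[Theorem 2.10]{BKUW}.\footnote{This is Theorem 2.8 in the preprint of September 2021, whose proof is the one we describe.} Its proof combines an inequality of Nesterov with estimates for the second moment and the bias of the sampled step, and with a comparison between the exact step and the distance to the minimizer.

\subsection{Contributions and related works}
We shorten both layers and prove them from scratch. For the first, we use that the optimality condition for the quantile makes a certain nonnegative weight have mean one. The quantile then cancels from the linear part of a first-order expansion. This gives the gradient formula, strong convexity and a quadratic upper bound at once, with no information on how the quantile depends on $z$. Assumptions 1 and 3 of \cite{PV}, the Hessian and the Lipschitz estimate all become unnecessary. For the second layer, we keep a term that is usually discarded from the estimate for the exact projected step. It is a multiple of the quantity that bounds the sampling error, so one application of Young's inequality replaces the three auxiliary estimates of \cite{BKUW}.

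The ingredients have precedents. The reduced functional is an optimized certainty equivalent, and the weight is the optimal density in its dual representation \cite{BT}. For such functionals, the gradient formula without uniqueness of the quantile appears in \cite{JZWW}. Smoothness constants of the same form as ours are obtained for two particular penalties in \cite[Appendix A.1.6]{LCDS}, and strong convexity is treated in finite dimensions in \cite{GPB}. Our identity is an instance of the chain rule for Taylor remainders, or Bregman divergences. The estimate for the exact step is the classical gradient mapping inequality, see \cite[Section 2.2]{Nes} and \cite[Appendix B]{XZ}, and we reprove it.

Other convergence proofs that we know of do not cover the theorem. The analysis of \cite{GN} assumes joint strong convexity in $z$ and the quantile variable. That of \cite{XBBN} requires unbiased gradients, whereas a sampled quantile introduces a bias. The recent direct proof in \cite[Theorem 3.1]{BGSV}, written for the entropic risk, allows a bias, but restricts the step size to $\alpha<\mu/(2L^2)$ instead of $\alpha<1/L$, where $\mu$ and $L$ are the convexity and smoothness constants.

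Section \ref{sec:setting} fixes the notation and describes the iteration. Section \ref{sec:convergence} contains the proof, followed by a comparison with the statement printed in \cite{PV}.

\section{Problem setting}\label{sec:setting}
We abbreviate $f(z,\cdot)$ and $\nabla f(z,\cdot)$ to $f_z$ and $\nabla f_z$, and take both to be integrable for every $z\in\C$. The symbol $\Er$ denotes integration against $\rho$, while $\E$ averages over the samples drawn by the algorithm.

\subsection{The smoothed Conditional Value-at-Risk}
The formula of Rockafellar and Uryasev \cite{RU} expresses $\text{CVaR}_\beta[X]$ as the minimum over $t\in\setR$ of $t+\Er[(X-t)^+]/(1-\beta)$. Following \cite{KS,PV}, we replace the positive part by the $C^2$ function\footnote{The middle branch is printed in \cite{PV} with $s-\varepsilon/2$. Continuity requires the sign used here.}
\[
g_\varepsilon(s):=\begin{cases}
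0 & \text{if } s\le-\varepsilon/2,\\
\varepsilon^{-2}(s+\varepsilon/2)^3-\tfrac12\varepsilon^{-3}(s+\varepsilon/2)^4 & \text{if } |s|<\varepsilon/2,\\
s & \text{if } s\ge\varepsilon/2.
\end{cases}
\]
Set $\varphi:=g_\varepsilon/(1-\beta)$. We only use that $\varphi'$ increases from $0$ to $1/(1-\beta)>1$ and that
\[
0\le\varphi''\le K:=\frac{3}{2\varepsilon(1-\beta)}.
\]
The smoothed objective and the reduced functional are
\[
\Ftilde(z,t):=t+\Er\left[\varphi(f_z-t)\right],\qquad \Fhat(z):=\min_{t\in\setR}\Ftilde(z,t).
\]
The function $\Ftilde(z,\cdot)$ is convex. By dominated convergence, its derivative is $1-\Er[\varphi'(f_z-t)]$, which is continuous and takes both signs. Hence a minimizer exists. Let $h(z)$ be any minimizer, and set $w_z:=\varphi'(f_z-h(z))$, so that
\begin{equation}\label{eq:weight}
w_z\ge0,\qquad \Er[w_z]=1.
\end{equation}
Two minimizers give weights that are ordered and have the same mean, and thus agree almost everywhere. The vector
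\[
G(z):=\Er\left[w_z\nabla f_z\right]
\]
is therefore independent of the choice of $h(z)$. It is the vector denoted by $\nabla\Fhat(z)=\nabla\Ftilde(z,h(z))$ in \cite{PV}, and Lemma \ref{lem:bounds} will confirm that it is the gradient of $\Fhat$ on $\C$.

\subsection{The adaptive sampling algorithm}
Let $\Proj$ be the projection onto $\C$, and fix $z_0\in\C$ and a step size $\alpha>0$. At iteration $k$, the algorithm draws a sample $S_k$ and forms the corresponding approximation $\Ftilde_{S_k}$ of $\Ftilde$, with or without importance sampling. It finds a minimizer $t_k$ of $\Ftilde_{S_k}(z_k,\cdot)$, computes $G_k:=\nabla\Ftilde_{S_k}(z_k,t_k)$, which is $\nabla\Fhat_{S_k}(z_k)$ in the notation of \cite{PV}, and sets
\begin{equation}\label{eq:iteration}
z_{k+1}=\Proj(z_k-\alpha G_k).
\end{equation}
The sample must satisfy the constrained version \cite{BKUW} of the norm test \cite{BCNW},
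\begin{equation}\label{eq:test}
\E_k\left[\|G_k-G(z_k)\|^2\right]\le\theta^2\|R(z_k)\|^2,\qquad R(z):=\frac{z-\Proj(z-\alpha G(z))}{\alpha},
\end{equation}
where $\E_k$ is the expectation conditional on $S_0,\dots,S_{k-1}$. We use no other property of the random vectors $G_k$. In particular, they may be biased.

\section{Convergence analysis}\label{sec:convergence}
The analysis rests on a single hypothesis.
\begin{ass}\label{ass:f}
There are constants $\mu_f,L_f,C_f>0$ such that, for all $x,y\in\C$ and $\rho$-almost everywhere, $\|\nabla f_x\|\le C_f$ and
\begin{equation}\label{eq:f}
\frac{\mu_f}{2}\|y-x\|^2\le f_y-f_x-(\nabla f_x,y-x)\le\frac{L_f}{2}\|y-x\|^2.
\end{equation}
\end{ass}
Assumption 2 of \cite{PV} imposes the same gradient bound and places the Hessian of $f$ between $\mu_f$ and $L_f$, so it implies Assumption \ref{ass:f} by Taylor's theorem. Note that the lower bound in \eqref{eq:f}, used for both $(x,y)$ and $(y,x)$, gives $|f_y-f_x|\le C_f\|y-x\|$.

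\subsection{Linear convergence}
We first show that $\Fhat$ inherits \eqref{eq:f}.
\begin{lem}\label{lem:bounds}
Under Assumption \ref{ass:f}, with $L=L_f+KC_f^2$, all $x,y\in\C$ satisfy
\begin{equation}\label{eq:bounds}
\frac{\mu_f}{2}\|y-x\|^2\le\Fhat(y)-\Fhat(x)-(G(x),y-x)\le\frac{L}{2}\|y-x\|^2.
\end{equation}
\end{lem}
\begin{pf}
The remainder $D(a,b):=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)$ lies between $0$ and $\frac K2(a-b)^2$. Expanding $\varphi$ around $f_x-h(x)$ gives, for every $t\in\setR$,
\begin{equation}\label{eq:identity}
\Ftilde(y,t)-\Fhat(x)=\Er\left[w_x(f_y-f_x)\right]+\Er\left[D(f_y-t,\,f_x-h(x))\right],
\end{equation}
because the remaining term $(t-h(x))(1-\Er[w_x])$ vanishes by \eqref{eq:weight}. The last expectation is nonnegative for every $t$, and is at most $\frac K2C_f^2\|y-x\|^2$ for $t=h(x)$. Minimizing over $t$, we obtain
\[
0\le\Fhat(y)-\Fhat(x)-\Er\left[w_x(f_y-f_x)\right]\le\frac{KC_f^2}{2}\|y-x\|^2.
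\]
Now multiply \eqref{eq:f} by $w_x$, integrate using \eqref{eq:weight}, and add the result to these inequalities.
\qed
\end{pf}

By \eqref{eq:bounds}, $\Fhat$ is bounded from below and differentiable on $\C$, with gradient $G$. The lower bound, applied around the midpoint of $x$ and $y$, gives $\frac{\mu_f}{4}\|x-y\|^2\le\Fhat(x)+\Fhat(y)-2\inf_\C\Fhat$. Minimizing sequences are thus Cauchy, and $\Fhat$ has a unique minimizer $z^\star\in\C$. Moreover, \eqref{eq:bounds} also holds when $L$ is any Lipschitz constant of $G$ on $\C$, since its middle term equals $\int_0^1(G(x+s(y-x))-G(x),y-x)\,ds$. In either case \eqref{eq:bounds} forces $\mu_f\le L$.

\begin{thm}\label{thm:convergence}
Let Assumption \ref{ass:f} hold, and let $L$ be either $L_f+KC_f^2$ or any Lipschitz constant of $\nabla\Fhat=G$ on $\C$. Suppose that \eqref{eq:iteration} and \eqref{eq:test} hold for every $k\ge0$, with
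\[
0<\alpha<1/L,\qquad 0<\theta^2\le\alpha\mu_f(1-\alpha L).
\]
Then, for every $k\geq 0$,
\[
\E\left[\|z_k-z^\star\|^2\right]\le\varrho^{2k}\|z_0-z^\star\|^2,\qquad\text{where}\quad
\varrho:=\sqrt{(1-\alpha\mu_f)\Big(1+\frac{\theta^2}{1-\alpha L}\Big)}<1.
\]
In particular, $\E\left[\|z_{k+1}-z^\star\|\right]\le\varrho^{k+1}\|z_0-z^\star\|\le\varrho^{k}\|z_0-z^\star\|$.
\end{thm}
\begin{pf}
Let $p_k:=\Proj(z_k-\alpha G(z_k))$ be the result of an exact step. We use \eqref{eq:bounds} with $x=z_k$, taking the upper bound at $y=p_k$ and the lower bound at $y=z^\star$:
\[
0\le2\alpha\big(\Fhat(p_k)-\Fhat(z^\star)\big)\le2\alpha(G(z_k),p_k-z^\star)+\alpha L\|z_k-p_k\|^2-\alpha\mu_f\|z_k-z^\star\|^2.
\]
The projection satisfies $(z_k-\alpha G(z_k)-p_k,\,z^\star-p_k)\le0$, that is,
\[
2\alpha(G(z_k),p_k-z^\star)\le2(z_k-p_k,p_k-z^\star)=\|z_k-z^\star\|^2-\|z_k-p_k\|^2-\|p_k-z^\star\|^2.
\]
Together, the two inequalities give
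\begin{equation}\label{eq:exact}
\|p_k-z^\star\|^2+(1-\alpha L)\|z_k-p_k\|^2\le(1-\alpha\mu_f)\|z_k-z^\star\|^2.
\end{equation}
The second term on the left will absorb the sampling error. Indeed, since $\Proj$ is nonexpansive, \eqref{eq:test} implies
\begin{equation}\label{eq:noise}
\E\left[\|z_{k+1}-p_k\|^2\right]\le\alpha^2\,\E\left[\|G_k-G(z_k)\|^2\right]\le\theta^2\,\E\left[\|z_k-p_k\|^2\right].
\end{equation}
Set $\eta:=\theta^2/(1-\alpha L)$. Young's inequality $\|a+b\|^2\le(1+\eta)(\|a\|^2+\eta^{-1}\|b\|^2)$, followed by \eqref{eq:noise} and \eqref{eq:exact}, yields
\begin{align*}
\E\left[\|z_{k+1}-z^\star\|^2\right]
&\le(1+\eta)\,\E\left[\|p_k-z^\star\|^2+(1-\alpha L)\|z_k-p_k\|^2\right]\\
&\le(1+\eta)(1-\alpha\mu_f)\,\E\left[\|z_k-z^\star\|^2\right].
\end{align*}
The factor equals $\varrho^2$, and $\eta\le\alpha\mu_f<1$ gives $0<\varrho^2\le1-\alpha^2\mu_f^2<1$. Induction proves the first claim, and Jensen's inequality the second.
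\qed
\end{pf}

\subsection{Comparison with the original statement}
Theorem \ref{thm:convergence} contains \cite[Theorem 3]{PV}, read as explained in the first remark below. None of the remarks is used in the proof.

\begin{rmk}
The step size condition is printed in \cite{PV} as $\alpha<L_{\Fhat}$, where $L_{\Fhat}$ is a Lipschitz constant of $\nabla\Fhat$. This is a misprint for $\alpha<1/L_{\Fhat}$, the hypothesis of the theorem of \cite{BKUW} invoked there. Taken literally it does not suffice: for $f(z,\xib)=2z^2$ on $\C=[-1,1]$, sampled gradients are exact, $L_{\Fhat}=4$, and $\alpha=1/2$ gives $z_{k+1}=-z_k$.

The iteration displayed before \cite[Theorem 3]{PV} also omits the projection, which is present in Algorithm 1 of that paper and in \cite{BKUW}, from which we take the definition of $R$. The reduced functionals of \cite{PV} are defined only on $\C$, and an unprojected sequence that stays in $\C$ satisfies \eqref{eq:iteration}. Both readings are therefore covered. As in \cite{PV}, the result concerns the exact condition \eqref{eq:test}, and not its empirical approximation.
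\end{rmk}

\begin{rmk}
The proof in \cite{BKUW} needs $\theta$ of order $\alpha\mu_f$. When $\alpha L$ stays away from one, Theorem \ref{thm:convergence} admits $\theta$ of order $\sqrt{\alpha\mu_f}$. For $\alpha$ close or equal to $1/L$, one can finish the proof differently. With $q:=\sqrt{1-\alpha\mu_f}$, \eqref{eq:exact} gives $\|p_k-z^\star\|\le q\|z_k-z^\star\|$, and hence $\|z_k-p_k\|\le(1+q)\|z_k-z^\star\|$. By \eqref{eq:noise} and Minkowski's inequality, the conclusions hold with $\varrho=q+\theta(1+q)$ whenever $\theta<(1-q)/(1+q)$.
\end{rmk}

\begin{rmk}
The Lipschitz continuity of $G$, asserted in \cite[Lemma 2]{PV}, follows from the same cancellation. Suppose that $\nabla f$ is $L_f$-Lipschitz in $z$, as it is in \cite{PV}, and let $\delta:=w_x-w_y$. Since $0\le\varphi''\le K$, we have $\delta^2\le K\delta\,(f_x-f_y-h(x)+h(y))$. As $\Er[\delta]=0$,
\[
\left(\Er[|\delta|]\right)^2\le\Er[\delta^2]\le K\,\Er[\delta(f_x-f_y)]\le KC_f\|x-y\|\,\Er[|\delta|].
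\]
Therefore $G(x)-G(y)=\Er[w_x(\nabla f_x-\nabla f_y)]+\Er[\delta\,\nabla f_y]$ has norm at most $(L_f+KC_f^2)\|x-y\|$.
\end{rmk}

\section{Conclusions}
The linear convergence of adaptive sampling for the smoothed CVaR follows from the identity \eqref{eq:identity} and the one-step estimate \eqref{eq:exact}. The quantile enters only through the normalization \eqref{eq:weight}, so it need be neither unique nor differentiable. The sample enters only through \eqref{eq:test}, so the same proof serves plain Monte Carlo and importance sampling estimators.

\begin{thebibliography}{99}
\bibitem{PV} S. Pieraccini, T. Vanzan, An adaptive importance sampling algorithm for risk-averse optimization, J. Comput. Phys. 547 (2026) 114548. arXiv:2502.10084.
\bibitem{BKUW} F. Beiser, B. Keith, S. Urbainczyk, B. Wohlmuth, Adaptive sampling strategies for risk-averse stochastic optimization with constraints, IMA J. Numer. Anal. 43 (2023). arXiv:2012.03844.
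\bibitem{BT} A. Ben-Tal, M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance 17 (2007) 449--476.
\bibitem{JZWW} J. Jin, B. Zhang, H. Wang, L. Wang, Non-convex distributionally robust optimization: non-asymptotic analysis, Advances in Neural Information Processing Systems 34 (2021). arXiv:2110.12459.
\bibitem{LCDS} D. Levy, Y. Carmon, J. C. Duchi, A. Sidford, Large-scale methods for distributionally robust optimization, Advances in Neural Information Processing Systems 33 (2020). arXiv:2010.05893.
\bibitem{GPB} S. Gupte, Prashanth L. A., S. P. Bhat, Optimized certainty equivalent risk minimization using samples: algorithms, convergence rates, and applications, arXiv:2608.07113 (2026).
\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.
\bibitem{XZ} L. Xiao, T. Zhang, A proximal stochastic gradient method with progressive variance reduction, SIAM J. Optim. 24 (2014) 2057--2075. arXiv:1403.4699.
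\bibitem{GN} S. Ganesh, F. Nobile, Gradient-based optimisation of the conditional-value-at-risk using the multi-level Monte Carlo method, J. Comput. Phys. 495 (2023). arXiv:2210.03485.
\bibitem{XBBN} Y. Xie, R. Bollapragada, R. Byrd, J. Nocedal, Constrained and composite optimization via adaptive sampling methods, IMA J. Numer. Anal. 44 (2024). arXiv:2012.15411.
\bibitem{BGSV} N. Baumgarten, P. A. Guth, D. Schneiderhan, T. Vanzan, Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization, arXiv:2606.09291 (2026).
\bibitem{RU} R. T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, J. Risk 2 (2000) 21--41.
\bibitem{KS} D. P. Kouri, T. M. Surowiec, Risk-averse PDE-constrained optimization using the conditional value-at-risk, SIAM J. Optim. 26 (2016) 365--396.
\bibitem{BCNW} R. H. Byrd, G. M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134 (2012) 127--155.
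\end{thebibliography}
\end{document}
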